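# THE COST OF SPECTRAL SUMS FOR A PRODUCT OF TWO POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ and $M$ be symmetric positive definite matrices of order $n$ that are available only through exact products with vectors, and let $\lambda_j^2$ be the eigenvalues of $MK$. Given that $\lambda_j\le1$ and $\|K\|,\|M\|\le\sqrt\kappa$, we study the cost of estimating $n^{-1}\sum_jf(\lambda_j)$ to accuracy $\varepsilon$ for a nonconstant Lipschitz function $f$. Put $\nu=1/(n\varepsilon^2)$ and $R=\kappa^{1/4}\max\{\nu^{1/4},\nu\}$. We give an estimator that succeeds with $t_K$ products by $K$ and $t_M$ products by $M$ when $t_Kt_M\gtrsim R^2$, provided that each budget also covers the cost of ordinary stochastic trace estimation. For small $\varepsilon$, we prove that $t_Kt_M\gtrsim R^2$ is necessary for every adaptive randomized algorithm that uses at most a small multiple of $\sqrt n$ products. The resulting lower bound on the total cost holds even if $MK$ has only two distinct eigenvalues, both known, and solves with $K$ and $M$ are allowed.

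**Key words.** weighted Golub-Kahan-Lanczos bidiagonalization, linear response eigenvalue problem, spectral sum, density of states, trace estimation, matrix-vector complexity

**AMS subject classifications.** 65F15, 65F60, 68Q17

## 1. Introduction.

The weighted Golub-Kahan-Lanczos (wGKL) algorithms of Zhong and Xu [13] approximate the eigenvalues $\lambda_1^2\ge\dots\ge\lambda_n^2$ of a product $MK$ of symmetric positive definite matrices. They thereby approximate the eigenvalues $\pm\lambda_j$ of the linear response matrix $\mathbf H=\begin{bmatrix}0&M\\K&0\end{bmatrix}$. The algorithms factor neither matrix, give $K$ and $M$ the same role, and lead to the preconditioned conjugate gradient (PCG) method. The paper [13] closes by asking whether working in weighted norms affects efficiency and stability.

In this paper we study the question of efficiency for the spectral sums
$$\mathcal S_f(K,M)=\frac1n\sum_{j=1}^nf(\lambda_j).$$
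These sums determine the density of states of $\mathbf H$. They include the trace of $MK$, the log-determinant of a well-preconditioned matrix, and the sum of excitation energies that enters the correlation energy in the random phase approximation [6]. We normalize the problem by considering, for $\kappa\ge1$, the class
$$\mathcal P(n,\kappa)=\{(K,M):\ 0<K,M\in\mathbb R^{n\times n},\ \ \lambda_1\le1,\ \ \|K\|,\|M\|\le\sqrt\kappa\}.$$
Every pair with $\|K\|\|M\|\le\kappa\lambda_1^2$ can be scaled into this class. Since $\lambda_n^2\kappa_2(K)\le\|K\|\|M\|\le\lambda_1^2\kappa_2(K)$, the parameter $\kappa$ is essentially the condition number of the weights when $MK$ is well conditioned.

If a factorization $K=LL^T$ is available, stochastic trace estimation [1, 7, 10] applies to $L^TML$. Accuracy $\varepsilon$ is then reached with $O(1+\nu)$ random vectors, where $\nu=1/(n\varepsilon^2)$, and $\kappa$ plays no role. Without a factor, applying the same estimator to the nonsymmetric matrix $MK$ can multiply the variance by a factor of order $\kappa$. Xi, Li, and Saad [12] avoid factorizations by approximating an inverse square root of one weight by a polynomial, whose degree must grow like the square root of its condition number. When solves with the weight are cheap, extended Krylov subspaces [5] reduce this to the fourth root, up to logarithms.

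We show that the cost is governed by
$$R=\kappa^{1/4}\max\{\nu^{1/4},\nu\},\qquad \nu=\frac1{n\varepsilon^2}. \tag{1.1}$$
Suppose that $t_K$ products with $K$ and $t_M$ products with $M$ are allowed.

- The condition $t_Kt_M\gtrsim R^2$ is sufficient, provided that each budget covers the cost of the standard estimator with a factor (Theorem 2.3).
- It is necessary for every algorithm, provided that $f$ is nonconstant, $\varepsilon$ is small, and $n\gtrsim(t_K+t_M)^2$ (Theorem 3.1).

In this range an equal treatment of $K$ and $M$ is optimal, and it can be quadratically cheaper than putting the work into one weight. For example, if $n\gtrsim\sqrt\kappa$, then estimating $\operatorname{tr}(MK)$ to within $\sqrt n$ takes $\Theta(\kappa^{1/4})$ products, compared with $O(1)$ when a factor is given.

Lower bounds for traces and spectral sums of one symmetric matrix appear in [2, 4, 9, 11]. They come from sampling noise or from the difficulty of approximating $f$ by polynomials, and they do not involve a weight. Ours holds even for $\operatorname{tr}(MK)$. From Chewi et al. [2] we take two ideas: a random rotation reduces a general algorithm to a Krylov-type computation, and Wishart fluctuations can hide a change in the spectrum. The version of that argument in [4, Theorem 2.4] assumes $n\gtrsim t^6$ for $t$ products. The new ingredients here are a family of noncommuting pairs of order two, a singular value inequality that limits all adaptive strategies at once, and a comparison of distributions that needs only $n\gtrsim t^2$.

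Section 2 describes and analyzes the estimator. Section 3 proves the lower bound. Section 4 treats the total cost and the connection with PCG and shift-and-invert methods, and Section 5 states what remains open.

We write $A>0$ for a symmetric positive definite matrix. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $\kappa_2(A)=\|A\|\|A^{-1}\|$. The singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are padded with zeros. The Wishart distribution $\mathcal W_m(N)$ is the law of $G^TG$ for a standard Gaussian $G\in\mathbb R^{N\times m}$. The function $f$ is 1-Lipschitz on $[0,1]$.

An *algorithm with budget* $(t_K,t_M)$, where $t_K,t_M\ge1$, knows $n,\kappa,f,\varepsilon$. It multiplies at most $t_K$ vectors by $K$ and at most $t_M$ vectors by $M$. Its choices are measurable and may be random and adaptive, and all other work is free. It is *$\varepsilon$-accurate* on a class if, for every pair in the class, it returns $\mathcal S_f$ to within $\varepsilon$ with probability at least $2/3$. All matrices are real and all arithmetic is exact.

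## 2. A two-sided estimator for spectral sums.

The estimator uses rough square roots of both $K$ and $M$ and corrects for their errors without bias. The square roots come from a classical Fourier series.

LEMMA 2.1. *For each $d\ge1$ there is a polynomial $\phi_d$ of degree $d$ such that $\phi_d(x)\ge0$ and $0\le\sqrt x-\phi_d(x)\le1/d$ on $[0,1]$.*

*Proof.* One has
$$|\sin\vartheta|=\frac8\pi\sum_{k\ge1}\frac{\sin^2k\vartheta}{4k^2-1}.$$
The $k$th term is a nonnegative polynomial of degree $k$ in $x=\sin^2\vartheta$. Let $\phi_d$ be the sum of the first $d$ terms. The remaining terms add up to at most $4/(\pi(2d+1))\le1/d$. ∎

Let $\ell=\ell(f,\varepsilon)$ be the least positive integer for which some polynomial $p$ of degree less than $\ell$ satisfies
$$|f(\lambda)-f(0)-\lambda^2p(\lambda^2)|\le\varepsilon/2,\qquad|\lambda p(\lambda^2)|\le2,\qquad0\le\lambda\le1. \tag{2.1}$$
For the trace, $f(\lambda)=\lambda^2/2$ and $\ell=1$. In general $\ell=O(1+1/\varepsilon)$. To see this, extend $f$ evenly to $[-1,1]$ and by constants to $[-2,2]$, and convolve $f(2\cos\vartheta)$ with Jackson's kernel of degree $D$. The result is an even polynomial $q$ in $\lambda=2\cos\vartheta$ with error $O(1/D)$ and $|q'|\le2/\sqrt3$ on $[-1,1]$. Then take $\lambda^2p(\lambda^2)=q(\lambda)-q(0)$.

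For degrees $d_K,d_M\ge1$, define
$$P=\kappa^{1/4}\phi_{d_K}(K/\sqrt\kappa),\qquad Q=\kappa^{1/4}\phi_{d_M}(M/\sqrt\kappa),$$
$$K_0=K-P^2,\qquad M_0=M-Q^2,\qquad Z=p(MK),$$
and
$$E=PZMP+QK_0ZQ+K_0ZM_0. \tag{2.2}$$

LEMMA 2.2. *For $(K,M)\in\mathcal P(n,\kappa)$,*
$$\operatorname{tr}E=\sum_j\lambda_j^2p(\lambda_j^2),\qquad\|E\|\le4+\frac{8\sqrt\kappa}{d_Kd_M}.$$

*Proof.* Since $MK=MP^2+Q^2K_0+M_0K_0$, cyclic invariance of the trace gives $\operatorname{tr}E=\operatorname{tr}(ZMK)$.

The matrix $A=K^{1/2}M^{1/2}$ has singular values $\lambda_j\le1$. Hence $V=K^{1/2}ZM^{1/2}=p(AA^T)A$ has norm at most 2 by (2.1). The terms of (2.2) factor as
$$\begin{aligned}
PZMP&=(PK^{-1/2})\,V\,A^T\,(K^{-1/2}P),\\
QK_0ZQ&=(QM^{-1/2})\,A^T\,(K^{-1/2}K_0K^{-1/2})\,V\,(M^{-1/2}Q),\\
K_0ZM_0&=(K_0K^{-1/2})\,V\,(M^{-1/2}M_0).
\end{aligned}$$
By Lemma 2.1, every factor other than $V$ in the first two lines has norm at most 1. Moreover, $K_0K^{-1/2}=(K^{1/2}-P)(I+PK^{-1/2})$ has norm at most $2\kappa^{1/4}/d_K$. In the same way $\|M^{-1/2}M_0\|\le2\kappa^{1/4}/d_M$. ∎

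No exact square root is needed to apply $E$. The matrix $Z$ can be applied by Horner's rule or by $\ell$ steps of wGKL$_u$. Indeed, if $Y_\ell$ and $B_\ell$ are the basis and the bidiagonal matrix generated from $y/\|y\|_K$, then [13, (2.5)] gives $Zy=\|y\|_KY_\ell\,p(B_\ell^TB_\ell)e_1$.

ALGORITHM 1.
Choose $s$, $d_K$, $d_M$, and a polynomial $p$ satisfying (2.1).
For $i=1,\dots,s$
  Draw a standard Gaussian vector $g\in\mathbb R^n$.
  Compute $v_1=Pg$, $v_2=Qg$, $v_3=K_0g$, $v_4=M_0g$.
  $\chi_i=v_1^TZMv_1+(K_0v_2)^TZv_2+v_3^TZv_4$
End
Return $f(0)+(\chi_1+\dots+\chi_s)/(ns)$.

THEOREM 2.3. *There is an absolute constant $C$ with the following property. If*
$$\min\{t_K,t_M\}\ge C\ell(1+\nu)\qquad\text{and}\qquad t_Kt_M\ge CR^2,$$
*then Algorithm 1, with suitable $s,d_K,d_M$, has budget $(t_K,t_M)$ and is $\varepsilon$-accurate on $\mathcal P(n,\kappa)$.*

*Proof.* Each $\chi_i=g^TEg$ has mean $\operatorname{tr}E$ and variance at most $2n\|E\|^2$. By (2.1) and Lemma 2.2, the output has bias at most $\varepsilon/2$ and variance at most
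$$256\,\varepsilon^2\,\frac\nu s\Big(1+\frac\kappa{(d_Kd_M)^2}\Big).$$
For an absolute constant $C_0$, the algorithm uses at most $C_0s(d_K+\ell)$ products with $K$ and $C_0s(d_M+\ell)$ products with $M$. Take
$$s=\lceil10^4\nu\rceil,\qquad d_K=\lfloor t_K/(2C_0s)\rfloor,\qquad d_M=\lfloor t_M/(2C_0s)\rfloor.$$
For large $C$ both degrees are at least $\ell$, so the budget is respected. Also,
$$\frac{\nu\kappa}{s(d_Kd_M)^2}=O\Big(\frac{\kappa\nu s^3}{(t_Kt_M)^2}\Big)=O\Big(\frac{R^4}{(t_Kt_M)^2}\Big).$$
Thus the variance is at most $\varepsilon^2/12$ for large $C$, and Chebyshev's inequality completes the proof. ∎

## 3. The lower bound.

Let $f$ be nonconstant. Fix $0<\mu_0<\mu_1\le1$ with
$$f_*=|f(\sqrt{\mu_1})-f(\sqrt{\mu_0})|>0.$$
Let $\mathcal P_2(n,\kappa)$ consist of the pairs in $\mathcal P(n,\kappa)$ for which every eigenvalue of $MK$ is $\mu_0$ or $\mu_1$. From now on, $c$ and $C$ denote positive constants that depend only on $f,\mu_0,\mu_1$ and may change from line to line. We write $t=t_K+t_M$.

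THEOREM 3.1. *Let $\kappa\ge1$, $0<\varepsilon\le f_*/40$, and $n\ge Ct^2$. If an algorithm with budget $(t_K,t_M)$ is $\varepsilon$-accurate on $\mathcal P_2(n,\kappa)$, then*
$$\min\{t_K,t_M\}\ge c\nu\qquad\text{and}\qquad t_Kt_M\ge cR^2. \tag{3.1}$$

The hard pairs are direct sums of blocks of order one and two. The blocks of order one carry the change in $\mathcal S_f$. The blocks of order two are ill conditioned, and their random contributions to inner products conceal that change.

### 3.1. Reduction to inner products.

A *Gram procedure with $s$ vectors* starts from a list of independent standard Gaussian vectors $g_1,\dots,g_s\in\mathbb R^n$. In step $j=1,\dots,t$ it chooses $L_j\in\{K,M\}$ and a coefficient vector $\mathbf c_j$. It multiplies the corresponding linear combination of the list by $L_j$ and appends the result. Its choices and its output depend only on the Gram matrix of the current list and on independent random numbers. Adding products with the zero vector, we may assume that it uses its whole budget.

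The next lemma adapts the simulation argument of [2] to two matrices.

LEMMA 3.2. *Let $n\ge2t$, and let $U$ be a uniformly distributed orthogonal matrix. For every algorithm there is a Gram procedure with $t$ vectors and the same budget whose output on any pair $(K,M)$ is distributed as the output of the algorithm on $(U^TKU,U^TMU)$.*

*Proof.* We reveal $U$ one direction at a time. We maintain an orthonormal basis $a_1,\dots,a_m$ of the span of all queries and answers so far, and we express each $b_i=Ua_i$ as a known combination of the list. Given the revealed information, $U$ is uniform among the orthogonal matrices with $Ua_i=b_i$.

Let the $j$th query ask for $U^TL_jUz$. If $z$ is outside the span of the $a_i$, append its normalized orthogonal component $a$. Then $Ua$ is a uniform unit vector orthogonal to the $b_i$. We realize it by orthonormalizing the unused vector $g_j$ against the $b_i$. In either case $Uz$ is now a known combination of the list, and we append $v=L_jUz$ to the list.

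If $v$ is outside the span of the $b_i$, append its normalized orthogonal component $b$ to them. Then $U^Tb$ is a uniform unit vector orthogonal to the $a_i$, and the procedure draws it independently. The answer $U^Tv$ is now known. All coefficients used are determined by inner products within the list, and the conditional distribution of $U$ again has the stated form. ∎

The class $\mathcal P_2(n,\kappa)$ is invariant under orthogonal similarity. Hence Theorem 3.1 follows from the case $s=t$ of the next result.

PROPOSITION 3.3. *There is a constant $C_*$, depending only on $f,\mu_0,\mu_1$, with the following property. Let $\kappa\ge1$, $0<\varepsilon\le f_*/40$, $1\le s\le t$, and $n\ge C_*t(s+\log t)$. If a Gram procedure with $s$ vectors and budget $(t_K,t_M)$ is $\varepsilon$-accurate on $\mathcal P_2(n,\kappa)$, then (3.1) holds.*

To describe what a Gram procedure observes, fix its choices and regard $K,M$ as noncommuting symbols. For a real symmetric matrix $\Gamma$ of order $s+t$, put
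$$F=G_1^*\cdots G_t^*\,\Gamma\,G_t\cdots G_1,\qquad G_j=\begin{bmatrix}I\\\mathbf c_j^TL_j\end{bmatrix},\qquad G_j^*=\begin{bmatrix}I&\mathbf c_jL_j\end{bmatrix}. \tag{3.2}$$
This is an $s\times s$ matrix of polynomials in $K$ and $M$, which we call a *measurement*. The final list $v_1,\dots,v_{s+t}$ satisfies
$$\sum_{i,j}\Gamma_{ij}v_i^Tv_j=\sum_{k,l}g_k^TF_{kl}(K,M)g_l,$$
and we call this number the *value* of $F$. For fixed choices, the measurements form a linear space.

Suppose that $(K,M)$ is a direct sum containing $N_\beta$ copies of a pair $\beta$ of order $m\in\{1,2\}$. Substituting $\beta$ into $F$ gives a symmetric matrix $F_\beta$ of order $ms$. These copies contribute $\operatorname{tr}(F_\beta W_\beta)$ to the value, where $W_\beta\sim\mathcal W_{ms}(N_\beta)$. Different groups of blocks give independent Wishart matrices. For a collection of such groups, define
$$[F]^2=\sum_\beta N_\beta\|F_\beta\|_F^2.$$

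We use the following standard fact [3, Theorem II.13]. For a standard Gaussian $N\times m$ matrix with $N\ge m$, each of the events
$$\sigma_1>\sqrt N+\sqrt m+x,\qquad\sigma_m<\sqrt N-\sqrt m-x \tag{3.3}$$
has probability at most $e^{-x^2/2}$.

LEMMA 3.4. *Suppose that $N_\beta\ge32s$ and $\sum_\beta e^{-N_\beta/32}\le1/200$. Run a Gram procedure in two experiments, labelled $\pm$, in which the value of $F$ is*
$$\sum_\beta\operatorname{tr}(F_\beta W_\beta)+\Delta_0(F)\pm\Delta(F),$$
*where $\Delta_0$ and $\Delta$ are fixed linear functionals. If $|\Delta(F)|\le[F]/50$ for all measurements arising from all choices, then the two outputs have total variation distance at most $0.15$.*

*Proof.* Put $\eta=1/50$ and fix the independent random numbers of the procedure. Regard $W=(W_\beta)$ as a point of a Euclidean space with the trace inner product, and let $\pi$ be its density.

Read the Gram entries one at a time, subtract $\Delta_0$, and orthonormalize the corresponding tuples $(F_\beta)$. Since $[F]=0$ implies $\Delta(F)=0$, a linearly dependent entry is the same function of the earlier entries in both experiments, and we discard it. The output is then a function of a record $y=(y_1,\dots,y_d)$ with
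$$y_j=\langle A_j,W\rangle\pm\Delta_j .$$
Here the $A_j$ are orthonormal, and $A_j$, $\Delta_j$, and the decision to stop depend only on the preceding entries of $y$.

For each complete record $y$, the hypothesis and the Riesz representation theorem give symmetric matrices $D=(D_\beta)$ such that
$$\langle A_j,D\rangle=\Delta_j\ \text{ for all }j,\qquad\sum_\beta\|D_\beta\|_F^2/N_\beta\le\eta^2.$$
Let $\mathcal H_y=\{W:\langle A_j,W\rangle=y_j\text{ for all }j\}$. Successive applications of Fubini's theorem show that the record has density
$$p_\pm(y)=\int_{\mathcal H_y}\pi(W\mp D)\,dW$$
with respect to Lebesgue measure on the records of each length.

Let $\mathcal G$ be the set on which $W_\beta\ge(N_\beta/4)I$ for all $\beta$. By (3.3) it has probability at least $0.995$. On $\mathcal G$, the matrices $X_\beta=W_\beta^{-1/2}D_\beta W_\beta^{-1/2}$ satisfy $\|X_\beta\|_F^2\le16\|D_\beta\|_F^2/N_\beta^2\le1/2$. The density of $W_\beta$ is proportional to $(\det W_\beta)^{(N_\beta-m_\beta-1)/2}e^{-\operatorname{tr}W_\beta/2}$, where $m_\beta$ is its order. Therefore, on $\mathcal G$,
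$$\frac{\sqrt{\pi(W+D)\pi(W-D)}}{\pi(W)}=\prod_\beta\det(I-X_\beta^2)^{(N_\beta-m_\beta-1)/4}\ge\exp\Big(-\frac12\sum_\beta N_\beta\|X_\beta\|_F^2\Big)\ge e^{-8\eta^2}.$$
The Cauchy-Schwarz inequality on $\mathcal H_y$ now gives
$$\sqrt{p_+(y)p_-(y)}\ge e^{-8\eta^2}\int_{\mathcal H_y\cap\mathcal G}\pi .$$
This holds for each $y$ separately, so the dependence of $D$ on $y$ is harmless. Integrating over $y$ yields $\int\sqrt{p_+p_-}\ge0.995\,e^{-8\eta^2}>0.99$. The total variation distance is thus at most $\sqrt{1-0.99^2}<0.15$. ∎

### 3.2. Pairs of order two.

By symmetry we assume that $t_K\ge t_M$. Set
$$\theta=\frac{\sqrt{t_Kt_M}}{\kappa^{1/4}},\qquad\rho_K=\frac{t_K^2}{\theta^2},\qquad\rho_M=\frac{t_M^2}{\theta^2}, \tag{3.4}$$
so that $\rho_K\ge\rho_M$ and $\rho_K\rho_M=\kappa$. Put $\tau=\mu_0+\mu_1$, and fix $\gamma_1<\gamma_2$ in $(\mu_0,\mu_1)$. For $u\ge0$ and $\gamma\in\{\gamma_1,\gamma_2\}$, let
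$$a=1+\frac u{\rho_K},\qquad b=1+\frac u{\rho_M},$$
$$x=\frac{2+u}a,\qquad y=\frac{\tau+\gamma u}b,\qquad z=\frac ba,\qquad z'=\frac{\mu_0\mu_1}z.$$
We consider pairs of order two with
$$\operatorname{tr}K=x,\quad\det K=z,\quad\operatorname{tr}M=y,\quad\det M=z',\quad\operatorname{tr}KM=\tau. \tag{3.5}$$
For every such pair, $MK$ has the eigenvalues $\mu_0$ and $\mu_1$. At $u=0$ the two values of $\gamma$ give the same conditions, and these are satisfied by $K=I$, $M=\operatorname{diag}(\mu_0,\mu_1)$.

LEMMA 3.5. *There is a constant $u_0\ge2$ such that, whenever $u\ge u_0$ and $\rho_M\ge u_0$, some pair $\beta(u,\gamma)=(K,M)$ of positive definite matrices satisfies (3.5), $\|K\|\le\rho_K$, and $\|M\|\le\rho_M$. For this pair, every $X=w_0I+w_1K+w_2M+w_3KM$ satisfies*
$$\frac ub\big(|w_3|+|zw_1-\gamma w_2|\big)\le C\|X\|_F. \tag{3.6}$$

*Proof.* Put $\hat x=x/\sqrt z$ and $\hat y=y\sqrt z$. Since $1\le a\le b$,
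$$\hat x\ge\hat x/\sqrt z\ge u/b\ge u_0/2,\qquad|\hat y-\gamma\hat x|\le2.$$
For large $u_0$, define $\zeta>1$ and $h$ by $\zeta+1/\zeta=\hat x$ and $\zeta h+(\tau-h)/\zeta=\hat y$. Then $h=\gamma+O(1/\zeta)$. Hence, if $u_0$ is large enough, $e=\sqrt{(h-\mu_0)(\mu_1-h)}$ is real and at least $c$. Take
$$K=\sqrt z\begin{bmatrix}\zeta&0\\0&1/\zeta\end{bmatrix},\qquad M=\frac1{\sqrt z}\begin{bmatrix}(\tau-h)/\zeta&e\\e&\zeta h\end{bmatrix}.$$
Since $(\tau-h)h-e^2=\mu_0\mu_1$, these matrices satisfy (3.5) and are positive definite. Their norms are at most $x\le\rho_K$ and $y\le\rho_M$.

With $\hat w_1=w_1\sqrt z$ and $\hat w_2=w_2/\sqrt z$, one has
$$X_{12}=e(\hat w_2+\zeta w_3),\qquad X_{21}=e(\hat w_2+w_3/\zeta),$$
$$X_{11}-X_{22}=(\zeta-1/\zeta)(\hat w_1-\gamma\hat w_2)+O(|\hat w_2|+|w_3|).$$
The first line gives $\hat x|w_3|+|\hat w_2|\le C\|X\|_F$. The second then gives $\hat x|\hat w_1-\gamma\hat w_2|\le C\|X\|_F$. Since $zw_1-\gamma w_2=\sqrt z(\hat w_1-\gamma\hat w_2)$, inequality (3.6) follows. ∎

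We next follow a measurement as $u$ varies. For any pair satisfying (3.5), the Cayley-Hamilton theorem and its polarized form give
$$K^2=xK-zI,\qquad M^2=yM-z'I,\qquad KM+MK=(\tau-xy)I+yK+xM.$$
Thus left multiplication by $K$ and by $M$ acts on the coefficients of $(I,K,M,KM)$ through
$$\mathsf K=\begin{bmatrix}0&-z&0&0\\1&x&0&0\\0&0&0&-z\\0&0&1&x\end{bmatrix},\qquad\mathsf M=\begin{bmatrix}0&\tau-xy&-z'&-xz'\\0&y&0&z'\\1&x&y&\tau\\0&-1&0&0\end{bmatrix}.$$
For $i=0,\dots,3$, let $F_i(u,\gamma)$ be the $s\times s$ matrix with entries $e_{i+1}^TF_{kl}(\mathsf K,\mathsf M)e_1$. For every pair satisfying (3.5),
$$F(K,M)=F_0\otimes I+F_1\otimes K+F_2\otimes M+F_3\otimes KM. \tag{3.7}$$
In view of (3.6), we define
$$\Phi_i(u)=zF_1(u,\gamma_i)-\gamma_iF_2(u,\gamma_i)\quad(i=1,2),\qquad\Phi_3(u)=F_3(u,\gamma_1).$$
Finally, let $F^{(i)}=F(1,\mu_i)$, $i=0,1$, be the matrices obtained by substituting the pairs $(1,\mu_i)$ of order one.

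We say that a rational matrix function of $u$ has *type* $(i,j)$ if each of its minors, of every order, equals $q/(a^ib^j)$ for a polynomial $q$ of degree at most $i+j$. Counting the poles of all minors is the idea behind the McMillan degree [8].

LEMMA 3.6. *For every measurement, $\Phi_1,\Phi_2,\Phi_3$ have type $(34t_K,34t_M)$. The matrix $Y=F^{(1)}-F^{(0)}$ has rank at most $2t_M$, and*
$$Y=(\mu_1-\mu_0)\Big(\frac{\Phi_1(0)-\Phi_2(0)}{\gamma_2-\gamma_1}+\Phi_3(0)\Big). \tag{3.8}$$

*Proof.* Constant matrices have type $(0,0)$, and a type may always be increased. Types add under products by the Cauchy-Binet formula. They also add under sums, because a minor of a sum is a signed sum of products of complementary minors.

Substitute $\mathsf K$ and $\mathsf M$ into (3.2). Each $G_j$ then has at most four nonconstant rows, and each $G_j^*$ has at most four nonconstant columns. Their type is $(4,0)$ if $L_j=K$ and $(4,4)$ if $L_j=M$. Hence $F(\mathsf K,\mathsf M)$ and its submatrices $F_i$ have type $(8t,8t_M)$. The matrix $zI_s$ has type $(s,0)$. The first claim follows because $16t+s\le34t_K$.

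Replacing $(1,\mu_0)$ by $(1,\mu_1)$ changes $2t_M$ factors of (3.2), each by rank at most one. This proves the rank bound. Applying (3.7) at $u=0$ to $K=I$, $M=\operatorname{diag}(\mu_0,\mu_1)$ gives $Y=(\mu_1-\mu_0)(F_2+F_3)$. At $u=0$ the $F_i$ do not depend on $\gamma$, so (3.8) follows. ∎

### 3.3. A singular value inequality.

For $\delta>0$, let $\omega_\delta$ be the distribution of $u=\delta(1+\xi^2)$, where $\xi$ has the Cauchy density $1/(\pi(1+\xi^2))$. It is supported on $[\delta,\infty)$. Put
$$\delta_j=\Big(\frac j{136\,\theta}\Big)^2,\qquad j=1,2,\dots$$

LEMMA 3.7. *If a square matrix function $\Phi$ has type $(34t_K,34t_M)$, then*
$$\sigma_j(\Phi(0))\le\frac3{\sqrt j}\Big(\int\|\Phi\|_F^2\,d\omega_{\delta_j}\Big)^{1/2},\qquad j\ge1.$$

*Proof.* The Poisson formula for the half-plane gives, for real $\alpha$ and $\alpha'$,
$$\mathbb E\log|\xi-\alpha-\mathrm i\alpha'|=\log|\alpha+\mathrm i(1+|\alpha'|)|\ge\log|\mathrm i-\alpha-\mathrm i\alpha'|.$$
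Factoring $q(\delta(1+\xi^2))$ as a polynomial in $\xi$, we obtain $\log|q(0)|\le\int\log|q|\,d\omega_\delta$ for every nonzero polynomial $q$. The same formula gives
$$\int\log(1+u/\rho)\,d\omega_\delta=2\log\big(\sqrt{1+\delta/\rho}+\sqrt{\delta/\rho}\big)\le2\sqrt{\delta/\rho}.$$
By (3.4), every nonzero minor $\varphi$ of $\Phi$ therefore satisfies
$$\log|\varphi(0)|\le\int\log|\varphi|\,d\omega_\delta+136\,\theta\sqrt\delta. \tag{3.9}$$

Assume that $\sigma_j(\Phi(0))>0$. Multiplication by constant orthogonal matrices preserves the type, so we may take $\Phi(0)$ diagonal with decreasing nonnegative entries. Let $\varphi$ be the leading minor of order $j$. Then $\varphi(0)\ge\sigma_j(\Phi(0))^j$, and $|\varphi(u)|\le(\|\Phi(u)\|_F^2/j)^{j/2}$ by the arithmetic-geometric mean inequality. With $\delta=\delta_j$, inequality (3.9) and Jensen's inequality give
$$\log\sigma_j(\Phi(0))\le1+\frac12\log\Big(\frac1j\int\|\Phi\|_F^2\,d\omega_{\delta_j}\Big).\qquad∎$$

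We can now choose the blocks that conceal the change in $\mathcal S_f$. They depend on the budget but not on the choices of the procedure.

LEMMA 3.8. *Let $n\ge C_*t(s+\log t)$ with $C_*$ large. There is a collection of groups of blocks, of total order at most $n/2$, whose multiplicities satisfy the assumptions of Lemma 3.4 and for which every measurement obeys*
$$\|F^{(0)}\|_F\le\frac{C[F]}{\sqrt n},\qquad\|Y\|_*\le\frac{C\Lambda[F]}{\sqrt n},\qquad\Lambda=\min\{\theta^2,\sqrt\theta,\sqrt{t_M}\}. \tag{3.10}$$
*The blocks are $(1,\mu_0)$, $(1,\mu_1)$, and possibly pairs from Lemma 3.5.*

*Proof.* Take $N=\lceil n/10\rceil$ copies of each of $(1,\mu_0)$ and $(1,\mu_1)$. This gives the bound on $F^{(0)}$, and also $\|Y\|_F\le C[F]/\sqrt n$. By the rank bound in Lemma 3.6, $\|Y\|_*\le C\sqrt{t_M}\,[F]/\sqrt n$.

Let $k=\lceil136\,\theta\sqrt{u_0}\rceil$, the first index with $\delta_k\ge u_0$. Both $\sqrt{k-1}$ and $\theta^2k^{-3/2}$ are at most $C\min\{\theta^2,\sqrt\theta\}$, as one sees by treating $k=1$ and $k>1$ separately. It therefore suffices to achieve
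$$\|Y\|_*\le C\big(\sqrt{k-1}+\theta^2k^{-3/2}\big)[F]/\sqrt n. \tag{3.11}$$
If $k>2t_M$, this follows from the rank bound, and we use no further blocks.

Suppose that $k\le2t_M$. For $k\le j\le2t_M$ we have $u_0\le\delta_j\le\rho_M$. Hence Lemma 3.5 applies on $[\delta_j,\infty)$, and $u/b\ge\delta_j/2$ there. Let $\omega$ be the probability measure proportional to $\sum_{j=k}^{2t_M}j^{-5/2}\omega_{\delta_j}$. Lemma 3.7 and the Cauchy-Schwarz inequality give, for $i=1,2,3$,
$$\begin{aligned}
\sum_{j=k}^{2t_M}\sigma_j(\Phi_i(0))&\le C\theta^2\sum_{j=k}^{2t_M}j^{-5/2}\Big(\int\Big\|\frac ub\Phi_i\Big\|_F^2d\omega_{\delta_j}\Big)^{1/2}\\
&\le C\theta^2k^{-3/2}\Big(\int\Big\|\frac ub\Phi_i\Big\|_F^2d\omega\Big)^{1/2}.
\end{aligned} \tag{3.12}$$

Whatever the measurement, the last integrand has the form $q/(a^{68t_K}b^{68t_M+2})$ with $\deg q\le68t+2$. These functions are bounded on $[u_0,\infty)$ and form a space of dimension $68t+3$. The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, there is thus a probability measure with at most $68t+4$ atoms $u_m\ge u_0$, $m\ge1$, that has the same integrals as $\omega$ on this space. Let $\pi_m$ be its weights.

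For each $m$ and each $\gamma\in\{\gamma_1,\gamma_2\}$, add
$$\lceil n\pi_m/20\rceil+\lceil C(s+\log t)\rceil$$
copies of $\beta(u_m,\gamma)$. The second term ensures the assumptions of Lemma 3.4. The total order is at most $2N+n/5+Ct(s+\log t)\le n/2$. Applying (3.6) to each $2\times2$ block of (3.7) gives
$$\int\Big\|\frac ub\Phi_i\Big\|_F^2d\omega\le C\sum_{m,\gamma}\pi_m\|F_{\beta(u_m,\gamma)}\|_F^2\le\frac{C[F]^2}n. \tag{3.13}$$

By (3.8) and Weyl's inequalities, $\sigma_{3j-2}(Y)\le C\sum_{i=1}^3\sigma_j(\Phi_i(0))$. Since $Y$ has rank at most $2t_M$,
$$\|Y\|_*\le\sqrt{3(k-1)}\,\|Y\|_F+3\sum_{j=k}^{2t_M}\sigma_{3j-2}(Y).$$
Now (3.12) and (3.13) give (3.11). ∎

### 3.4. Completion of the proof.

*Proof of Proposition 3.3.* Let $r=\lfloor2\varepsilon n/f_*\rfloor+1$ and $N=\lceil n/10\rceil$. For large $C_*$ we have $r\le n/10$. For $i=0,1$, let the $i$th pair be the direct sum of

1. the blocks of Lemma 3.8, with enough additional copies of $(1,\mu_0)$ to make the final order $n$;
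2. $N+r$ further copies of $(1,\mu_i)$ and $N$ further copies of $(1,\mu_{1-i})$.

Item 1 is the same for both pairs, and we use it to define $[F]$. The additional copies only increase $[F]$, so (3.10) remains valid.

If there are no blocks of order two, both pairs lie in $\mathcal P_2(n,\kappa)$. Otherwise $\|K\|\le\rho_K$ and $\|M\|\le\rho_M$, and they lie in $\mathcal P_2(n,\kappa)$ after multiplying $K$ by $t_M/t_K$ and $M$ by $t_K/t_M$. This scaling preserves $MK$ and can be absorbed into the vectors $\mathbf c_j$, so we ignore it. The two values of $\mathcal S_f$ differ by $rf_*/n>2\varepsilon$. Hence the two outputs of the procedure have total variation distance at least $1/3$.

Let $V_0,V_1\sim\mathcal W_s(N)$ be independent. We represent the contribution of item 2 to the value of $F$, for the $i$th pair, as
$$\operatorname{tr}(F^{(0)}V_0)+\operatorname{tr}(F^{(1)}V_1)+\operatorname{tr}(F^{(i)}S_i). \tag{3.14}$$
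If $r\ge s$, take $S_0=S_1\sim\mathcal W_s(r)$, independent of everything else. Then (3.14) has exactly the required distribution.

If $r<s$, take $S_i=(r/N)V_i$. This amounts to replacing $\mathcal W_s(N+r)/(N+r)$ by $\mathcal W_s(N)/N$. These two laws have the same mean, and the logarithm of their density ratio is $\frac r2(\log\det W-\operatorname{tr}W)$ plus a constant. Their symmetrized Kullback-Leibler divergence is therefore $\frac r2(J(N+r)-J(N))$, where
$$J(N)=\sum_{j=0}^{s-1}\Big(\psi\Big(\frac{N-j}2\Big)-\log\frac N2\Big)$$
is the mean log-determinant and $\psi$ is the digamma function. From $\psi'(x)\le1/(x-1)$ we get $J'(N)\le4s^2/N^2$ for $N\ge2s+2$. By Pinsker's inequality, the replacement changes each output distribution by at most $rs/N\le10s^2/n\le0.01$.

In both cases, with probability at least $0.99$,
$$\|S_1\|\le Cr,\qquad\|S_1-S_0\|_F\le Cs^2/\sqrt n. \tag{3.15}$$
The first bound follows from (3.3). The second is trivial if $r\ge s$, and otherwise follows from $\mathbb E\|V_1-V_0\|_F^2=2Ns(s+1)$.

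Condition on values of $V_0,V_1,S_0,S_1$ that satisfy (3.15). We are then in the setting of Lemma 3.4, with
$$2\Delta(F)=\operatorname{tr}(YS_1)+\operatorname{tr}\big(F^{(0)}(S_1-S_0)\big).$$
By (3.10) and (3.15),
$$|\Delta(F)|\le C\Big(\frac{r\Lambda}{\sqrt n}+\frac{s^2}n\Big)[F].$$
If the coefficient of $[F]$ were at most $1/50$, the original outputs would have distance at most $0.15+0.01+0.02<1/3$, a contradiction. Since $s^2/n\le1/C_*$, it follows that $r\Lambda\ge c\sqrt n$ when $C_*$ is large.

Finally, $r\Lambda\le2\varepsilon n\Lambda/f_*+\sqrt t$ and $t\le n/C_*$. Enlarging $C_*$ once more gives $\Lambda\ge c\sqrt\nu$. By the definition of $\Lambda$,
$$t_M\ge c\nu,\qquad\theta^2\ge c\max\{\sqrt\nu,\nu^2\}.$$
Since $t_Kt_M=\theta^2\sqrt\kappa$, this is (3.1). ∎

## 4. The total cost and the connection with PCG.

Let $T$ be the least total number of products used by an algorithm that is $\varepsilon$-accurate on $\mathcal P(n,\kappa)$.

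COROLLARY 4.1. *Let $f$ be nonconstant and $0<\varepsilon\le f_*/40$. Then*
$$c\min\{R,\sqrt n\}\le T\le C\min\{R+\ell(1+\nu),\,n\}. \tag{4.1}$$
*In particular, $T=\Theta(R)$ whenever $\ell(1+\nu)\le R\le\sqrt n$. For fixed $f$ and $\varepsilon$, with constants depending on both,*
$$T=\Theta\big(1+(\kappa/n)^{1/4}\big)\quad\text{if }n\ge\kappa^{1/3},\qquad\text{and}\qquad c\kappa^{1/6}\le\sup_nT\le C\kappa^{1/5}.$$

*Proof.* At least one product is necessary, and an algorithm with $T$ products has budget $(T,T)$. So Theorem 3.1 gives the lower bound in (4.1). The upper bound follows from Theorem 2.3 with $t_K=t_M$ and from the fact that $2n$ products reveal both matrices.

For fixed $\varepsilon$, the quantity $\ell(1+\nu)$ is bounded and $R=\Theta((\kappa/n)^{1/4})$. Moreover, $(\kappa/n)^{1/4}\le\sqrt n$ exactly when $n\ge\kappa^{1/3}$. The bounds on the supremum follow by taking $n=\lceil\kappa^{1/3}\rceil$ and by noting that $\min\{n,(\kappa/n)^{1/4}\}\le\kappa^{1/5}$. ∎

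The pairs in $\mathcal P_2(n,\kappa)$ are very easy for the problems treated in [13]. The wGKL algorithms terminate after at most two steps. Likewise, PCG solves any system with the matrix $M$ and the preconditioning operator $K$ in at most two steps. Only the multiplicities of the two eigenvalues are hard to find, and the usual stronger operations do not help.

COROLLARY 4.2. *The lower bound in (4.1) holds on $\mathcal P_2(n,\kappa)$ even if a product with $K^{-1}$, with $M^{-1}$, or with any function of $\mathbf H$, such as a shifted inverse or a spectral projector, counts as one product.*

*Proof.* On this class $(KM-\mu_0I)(KM-\mu_1I)=0$. Therefore
$$K^{-1}=\frac{\tau M-MKM}{\mu_0\mu_1},\qquad M^{-1}=\frac{\tau K-KMK}{\mu_0\mu_1}.$$
The matrix $\mathbf H$ is diagonalizable with eigenvalues among $\pm\sqrt{\mu_0},\pm\sqrt{\mu_1}$. Any given function of $\mathbf H$ is thus a known polynomial in $\mathbf H$ of degree at most three. Each new operation can be simulated by at most six ordinary products, and Theorem 3.1 applies. ∎

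REMARK 4.3. On $\mathcal P_2(n,\kappa)$, every spectral sum is an affine function of the multiplicity of $\mu_1$. For small $\varepsilon$, the bound $c\min\{R,\sqrt n\}$ therefore also applies to estimating $\log\det(MK)$, or the number of eigenvalues in an interval, to within $\varepsilon n$. By taking $f(\lambda)=\lambda$, it applies to estimating the distribution of the $\lambda_j$ to within $\varepsilon$ in the Wasserstein distance. With $K=A^{-1}$, it covers definite pencils $\lambda A-M$ for which products and solves with both matrices are available. With a factor $K=LL^T$, each of these tasks takes only $O(1+\nu)$ products on this class.

REMARK 4.4. Fix $f$, $\varepsilon$, and $s$, let $\kappa$ be large, and take $n=\lceil(\kappa\log^4\kappa)^{1/5}\rceil$. Proposition 3.3 shows that a Gram procedure with $s$ vectors needs at least $c(\kappa/\log\kappa)^{1/5}$ products, where $c$ now also depends on $\varepsilon$ and $s$. So the exponent $1/5$ in Corollary 4.1 cannot be lowered by Gram procedures with a bounded number of starting vectors.

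## 5. Conclusions.

For small $\varepsilon$ and budgets up to a small multiple of $\sqrt n$, we have shown that estimating a nonconstant Lipschitz spectral sum of $MK$ requires $t_Kt_M\gtrsim R^2$. The same condition is sufficient once both budgets exceed a multiple of $\ell(1+\nu)$. In this range the absence of a factorization has an unavoidable cost that is polynomial in $\kappa$, and the total cost is minimized by dividing the work equally between $K$ and $M$.

Some questions remain open. Our lower bound for general algorithms does not reach beyond $\sqrt n$ products, so the worst-case exponent of $\kappa$ over all dimensions is only located between $1/6$ and $1/5$. We have not shown that the factor $\ell$ in Theorem 2.3 is necessary. The constants have not been optimized, and the behavior of Algorithm 1 in floating-point arithmetic has not been studied.
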